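\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{condi}{Condition}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Phase Transition of the Posterior Distribution\\ on Full Rooted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A branching prior on full rooted trees makes the Bayes optimal estimate of a hidden tree computable by one recursion. Optimality, however, does not tell us whether the tree is found. In this paper, we answer this question for the Gaussian model of Nakahara, Saito, Kamatsuka, and Matsushima, with one observation per node and unbounded depth. We prove that there is a sharp threshold in the signal-to-noise ratio and characterize it. Up to and including the threshold, even an infinite tree cannot be reliably distinguished from a single node. Above it, all the infinite branches are recovered exactly. The transition is of infinite order and has two regimes. In the first, the threshold has a closed form, and the recovered fraction of the tree at distance $\eps$ above it is $\exp(-\Theta(\eps^{-1/2}))$. In the second, the closed form is strictly too small, and the fraction is $\exp(-\Theta(\eps^{-3/4}))$. Every positive threshold is of one of these two kinds, and both occur for every number of child nodes.
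\end{abstract}

\section{Introduction}
\subsection{Objective of this study}
In this paper, we determine when the posterior distribution on full rooted trees finds the true tree. Nakahara et al.~\cite{N} studied the prior under which a node has $k$ children with probability $\alpha$ and none otherwise. They showed that it is conjugate to every likelihood that factorizes over the nodes. Their example of such a likelihood gives each node one Gaussian observation, whose distribution depends on whether the node is an inner node \cite[Example 7]{N}.

In this model, a deeper base tree provides more data, but no node is observed twice. Evidence about a node can accumulate only through its descendants, which are hidden as well. Meanwhile, the prior penalizes every additional inner node. Which of these effects prevails is a property of the posterior recursion itself.

We show that the answer changes at a threshold $s_c$ of the signal-to-noise ratio $s$. Our main result, Theorem~\ref{onset}, gives the order of the logarithm of the recovered fraction just above $s_c$ whenever $s_c>0$. It is $\eps^{-1/2}$ or $\eps^{-3/4}$, where $\eps=s-s_c$, according to whether the second moment of the likelihood ratio locates the threshold correctly. The same powers give the depth of data needed to decide whether the tree is infinite.

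\subsection{Examples of applications and previous studies}
In text compression, this prior underlies context tree weighting \cite{CTW,MH}. Its posterior is consistent when the depth is fixed and the sample at each node grows \cite{K,PK}. In signal processing, a hidden tree marks the significant wavelet coefficients \cite{CNB}. There, each node is observed once and the depth grows, as in this paper.

In detection theory, Arias-Castro et al.~\cite{maze} found the threshold for a single hidden path in a tree. The likelihood ratio of a path satisfies a linear recursion, to which the criterion of Kahane and Peyri\`ere \cite{KP} applies. For a branching tree, the recursion is nonlinear.

The closest previous study is in statistical physics. Our recursion is that of the hierarchical pinning model with site disorder at its annealed critical point. Lacoin \cite{L}, following \cite{DHV,GLT}, showed that $k\alpha^2=1$ separates the cases in which weak disorder does and does not shift the critical point, and that it does at equality. This boundary and the use of second and fractional moments come from those studies. To the best of our knowledge, the transition in the strength of the disorder for $k\alpha^2<1$ has not been described before.

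Transitions of infinite order with exponent $1/2$ are known for the Derrida--Retaux recursion \cite{DR} and for planted matching \cite{DWXY}. Our second regime is closer to parking on trees \cite{ACCH}. For integer-valued parking, Contat and Curien \cite{CC} found a hidden $3/2$-stable walk, and showed that critical clusters with flux $p$ have height $p^{3/2}$ and size $p^2$. We borrow this picture, which suggests the exponent $3/4$. Our proof of Theorem~\ref{tail} also adapts the idea of the quadratic method of map enumeration \cite{BJ}. Since our variables are continuous and there is no polynomial equation to solve, we work with analyticity and the convex order.

\subsection{Organization of this paper}
Section~\ref{s2} fixes the notation. Section~\ref{s3} defines the model and establishes the threshold. Section~\ref{s4} states its properties, including the main theorem. Sections~\ref{s5}, \ref{s6}, and \ref{s7} contain a discussion, future work, and the conclusion.

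\section{Notations used for trees and random variables}\label{s2}
Let $k\ge2$. The base tree is the infinite $k$-ary tree with root $v_\lambda$. A node $v$ has depth $|v|$ and set of children $\mathrm{Ch}(v)$. A full rooted subtree $\tau$ contains $v_\lambda$, and each of its nodes has either $k$ children or none in $\tau$. Its set of inner nodes is $\mathcal I_\tau$. Its \emph{skeleton} is the set of nodes with infinitely many descendants in $\tau$.

For positive integrable variables, $X\cx X'$ means that $\E X=\E X'$ and $\E(X-t)^+\le\E(X'-t)^+$ for all $t$. Equivalently, $\E f(X)\le \E f(X')$ for all convex $f$. This order is preserved by adding a constant, by multiplying by an independent positive variable, and by limits in law along which the means converge. A uniformly integrable sequence that increases in this order converges in law.

We write $W_s$ for a variable distributed as $e^{\sqrt s g-s/2}$, where $g$ is standard normal. The factors in a product of generic variables are independent. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $\eps$, the depth, or the scale $L$ used in the Appendix.

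\section{Definition of the model and its threshold}\label{s3}
\begin{defi}
Fix $1/k<\alpha<1$ and put $a=1-\alpha$. In the random tree $T$, each node that is present is an inner node with probability $\alpha$, independently. We observe
\[
x_v=\sqrt s\,I\{v\in\mathcal I_T\}+g_v ,
\]
where $s\ge0$ and the $g_v$ are independent standard normal variables. Let $\bm x_d=(x_v)_{|v|<d}$. We use $\PP_1,\E_1$ for this model, and $\PP,\E$ for pure noise $x_v=g_v$ and for auxiliary variables.
\end{defi}

Truncated at depth $d$, this is \cite[Definition 1 and Example 7]{N} with a common branching probability and equal variances. Since $k\alpha>1$, the tree is infinite with positive probability. The recursion of \cite[Theorem 7]{N}, divided by the density of pure noise, reads
\begin{equation}\label{rec}
Z_0(v)=1,\qquad Z_{n+1}(v)=a+\alpha e^{\sqrt s x_v-s/2}\prod_{v'\in\mathrm{Ch}(v)}Z_n(v').
\end{equation}
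The variable $Z_d=Z_d(v_\lambda)$ is the likelihood ratio of $\bm x_d$, and $a/Z_d$ is the posterior probability of the tree consisting of the root alone. We write $Z_d^{[s]}$ when $s$ must be displayed.

\begin{defi}
Let $D_d(s)=\E[Z_d\ln Z_d]$ be the Kullback--Leibler divergence of the data from pure noise. Let $N_d=\sum_{j<d}\alpha(k\alpha)^j$ be the expected number of inner nodes of depth less than $d$. The \emph{recovered fraction} is
\[
r_d(s)=\frac1{N_d}\sum_{|v|<d}\E_1\big[\PP_1(v\in\mathcal I_T\mid \bm x_d)^2\big].
\]
\end{defi}

The Bayes risk of estimating the indicators $I\{v\in\mathcal I_T\}$, $|v|<d$, under squared loss is $(1-r_d)N_d$. Thus $r_d\to0$ means that no estimator asymptotically improves on declaring that there is no inner node.

\begin{theo}\label{threshold}
The limit $F(s)=\lim_d (k\alpha)^{-d}D_d(s)$ exists, and there is $s_c\in[0,\infty)$ with the following properties.
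\begin{enumerate}
\item If $s\le s_c$, then $\sup_dD_d<\infty$, and $a/Z_d$ has a positive limit $\PP_1$-almost surely. If $s<s_c$, then $r_d\to0$.
\item If $s>s_c$, then $F(s)>0$ and $\liminf_d r_d>0$. Moreover, the skeleton of $T$ equals $\{v:Z_n(v)\to\infty\}$, $\PP_1$-almost surely.
\item We have $s_c>0$ if and only if $k\alpha^2<1$.
\end{enumerate}
\end{theo}

\begin{exam}\label{second}
We first consider the second moment $v_n=\E Z_n^2$. It satisfies
\begin{equation}\label{v}
v_0=1,\qquad v_{n+1}=1-\alpha^2+\alpha^2e^sv_n^k .
\end{equation}
Suppose $k\alpha^2<1$ and put
\[
s_2=\ln\frac{(k-1)^{k-1}}{k^k\alpha^2(1-\alpha^2)^{k-1}}>0,\qquad v_*=\frac{k(1-\alpha^2)}{k-1}>1 .
\]
At $s=s_2$, the map in (\ref{v}) is tangent to the diagonal at $v_*$, its only positive fixed point. For $s>s_2$ it has none. Hence $(v_n)$ is bounded exactly when $s\le s_2$. If $k\alpha^2\ge1$ and $s>0$, the map has no fixed point in $[1,\infty)$.
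\end{exam}

The proof of Theorem~\ref{threshold} uses two lemmas, which are also the basis of the later proofs.

\begin{lemm}\label{div}
The function $D_d$ is convex and $D_d'=N_dr_d/2$. The limit $F$ exists, is positive for large $s$, and satisfies
\begin{equation}\label{DF}
|D_d(s)-(k\alpha)^dF(s)|\le\frac{s+1}{k\alpha-1}.
\end{equation}
\end{lemm}
\textit{Proof:} The mutual information between $T$ and $\bm x_d$ is $sN_d/2-D_d$. In a Gaussian channel, its derivative in $s$ is half the minimum mean square error, which is nonincreasing \cite{GSV}. This gives the first assertion.

Given that the root is inner, the divergence of $\bm x_{n+1}$ from noise is $s/2+kD_n$. Otherwise it is zero. Therefore $D_{n+1}=k\alpha D_n+\alpha s/2-I_{n+1}$, where $I_{n+1}\in[0,\ln2]$ is the mutual information between this event and $\bm x_{n+1}$. Thus $(k\alpha)^{-d}D_d=\sum_{n=1}^d(k\alpha)^{-n}(\alpha s/2-I_n)$, which gives the rest. \done

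Let $\Phi_s$ send the law of $Z$ to that of $a+y$, where $y=\alpha W_sZ^{(1)}\cdots Z^{(k)}$ and the $Z^{(i)}$ are copies of $Z$. By a \emph{fixed point} we always mean a positive one with mean one. For a fixed point, define
\[
M(t)=\E Z^t,\quad A_s(t)=\alpha^te^{st(t-1)/2},\quad m(t)=kA_s(t)M(t)^{k-1},\quad B(t)=\E b_t(y),
\]
where $b_t(y)=(a+y)^t-y^t$. Its \emph{tail index} is $\sup\{t:M(t)<\infty\}$. With $Y=\alpha W_sZ^{(1)}\cdots Z^{(k-1)}$, we have $m(t)=k\E Y^t$. Hence $m$ is strictly convex when $s>0$.

\begin{lemm}\label{fixed}
Let $s>0$ and let $\theta$ be the tail index of a fixed point of $\Phi_s$. Then $1<\theta<\infty$, $M(\theta)<\infty$, and $m(\theta)=1$. The function $B$ is holomorphic near $\theta$, whereas $M$ has no holomorphic continuation there.
\end{lemm}
\textit{Proof:} Clearly $\theta\ge1$. For $0<t<\theta$,
\begin{equation}\label{alg}
M(t)=B(t)+A_s(t)M(t)^k .
\end{equation}
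Since $B>0$, we have $A_sM^{k-1}<1$. As $M(t)\ge1$ for $t\ge1$ and $A_s(t)\to\infty$, the index is finite. Fatou's lemma gives $M(\theta)<\infty$, so $M$ is continuous on $(0,\theta]$.

Locally uniformly in $\mathrm{Re}\,t>0$, the function $b_t(y)$ is bounded for $y\le1$ and is $O(y^{\mathrm{Re}\,t-1})$ for $y\ge1$. Hence $B$ is holomorphic on $0<\mathrm{Re}\,t<\theta+1$. In contrast, the Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{W}. This applies to $M$ because $Z\ge a$. If $m(\theta)\ne1$, the implicit function theorem applied to (\ref{alg}) would continue $M$ through $\theta$. Thus $m(\theta)=1$. Finally, $\theta\ne1$ because $m(1)=k\alpha>1$. \done

\textit{Proof of Theorem~\ref{threshold}:} By Lemma~\ref{div}, $F$ is continuous and nondecreasing, and its zero set is an interval $[0,s_c]$. Under $\PP$, the martingale $Z_n$ converges to some $Z_\infty$, whose law is invariant under $\Phi_s$. Under $\PP_1$, it converges in $(0,\infty]$, and the Lebesgue decomposition gives $\PP_1(Z_\infty<\infty)=\E Z_\infty$. This number solves $p=a+\alpha p^k$. It is therefore either $1$ or $p_{\rm fin}=\PP_1(T\text{ is finite})$.

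If $s\le s_c$, then $D_d$ is bounded by (\ref{DF}). Hence $Z_n$ is uniformly integrable and $\E Z_\infty=1$. For $s<s_c$, convexity gives $N_dr_d\le2D_d(s_c)/(s_c-s)$. This proves 1).

Let $s>s_c$. Convexity gives $N_dr_d\ge2D_d(s)/s$, so $\liminf r_d>0$. If $\E Z_\infty=1$, then $Z_n\cx Z_\infty$, and Lemma~\ref{fixed} would make $D_d$ bounded. Hence $\PP_1(Z_\infty<\infty)=p_{\rm fin}$. Given a finite tree, the law of the data is absolutely continuous with respect to $\PP$, so $Z_\infty<\infty$. Consequently $\{Z_\infty<\infty\}=\{T\text{ is finite}\}$ almost surely. The data at and below any node follow the same model if that node is in $T$, and are pure noise otherwise. This proves 2).

If $k\alpha^2<1$, then $D_n\le\ln v_n$ gives $s_c\ge s_2>0$. Suppose $k\alpha^2\ge1$ and $0<s\le s_c$. By Example~\ref{second}, $\E Z_\infty^2=\infty$, so the tail index $\theta$ lies in $(1,2)$. Then $m(\theta)\ge k\alpha^\theta>1$, contrary to Lemma~\ref{fixed}. \done

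\begin{rema}
Part 3) is the counterpart of the result of \cite{L}. We will also use that $Z_n^{[s]}$ increases in convex order in both $n$ and $s$. This follows from the martingale property and from $W_{s+\eps}\overset{d}{=}W_sW_\eps$.
\end{rema}

\section{Properties of the threshold}\label{s4}
The proofs for this section are given in the Appendix. From now on, we assume that the threshold is positive.

\begin{condi}
$1/k<\alpha<1/\sqrt k$.
\end{condi}

Let $Z=Z_\infty^{[s_c]}$ be the critical fixed point and $\theta_c$ its tail index. Unless stated otherwise, $M,m,B,y,Y$ refer to this fixed point, and $A=A_{s_c}$.

\subsection{Location}
\begin{theo}\label{location}
\begin{enumerate}
\item We have $s\le s_c$ if and only if
\begin{equation}\label{crit}
\min_{1\le t\le2}\;k\alpha^te^{st(t-1)/2}\big(\E[(Z_n^{[s]})^t]\big)^{k-1}\le1\qquad\text{for every }n\ge0 .
\end{equation}
\item If $\theta_c\ge2$, then $s_c=s_2$. If $\theta_c<2$, then $s_c>s_2$.
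\item If $s_2>2\ln(k\alpha)$, then $\theta_c<2$. This holds for all $\alpha$ sufficiently close to $1/k$.
\item For all $\alpha$ sufficiently close to $1/\sqrt k$, we have $\theta_c>2$.
\end{enumerate}
\end{theo}

\begin{exam}
For $k=2$, we have $s_2=-\ln(4\alpha^2(1-\alpha^2))$. This is the exact threshold for $\alpha$ near $1/\sqrt2$. The condition in 3) reads $16\alpha^4(1-\alpha^2)<1$, so the threshold is strictly larger than $s_2$ for $1/2<\alpha\le0.54$.
\end{exam}

\subsection{Likelihood ratio at the threshold}
By Lemma~\ref{fixed}, $\mu(dx)=kx^{\theta_c}\PP(Y\in dx)$ is a probability measure. It will describe how evidence is multiplied along one branch.

\begin{theo}\label{tail}
If $\theta_c\le2$, there is $c>0$ such that
\begin{equation}\label{32}
m(\theta_c-\sigma)=1+(c+o(1))\sigma^{3/2}\qquad(\sigma\downarrow0).
\end{equation}
Under $\mu$, the variable $\ln Y$ is integrable with mean zero, and $\mu(\ln Y>u)\sim cu^{-3/2}/(2\sqrt\pi)$.
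\end{theo}

\subsection{Onset of recovery}
The following is our main theorem.

\begin{theo}\label{onset}
Let $\rho(\eps)$ be any one of $F(s_c+\eps)$, $\liminf_dr_d(s_c+\eps)$, and $\limsup_dr_d(s_c+\eps)$. As $\eps\downarrow0$,
\[
\ln\frac1{\rho(\eps)}=\Theta(\eps^{-\beta}),\qquad
\beta=\begin{cases}1/2,& s_c=s_2,\\ 3/4,& s_c>s_2.\end{cases}
\]
If $\theta_c>2$, then more precisely
\[
\ln\frac1{\rho(\eps)}\sim\pi\ln(k\alpha)\sqrt{\frac{2k}{(k-1)\eps}} .
\]
\end{theo}

\begin{rema}
Since $r_d$ is nondecreasing in $s$, it follows that $r_d(s_c)\to0$. The normalized Bayes risk thus leaves its trivial value more slowly than any power of $\eps$, although the whole skeleton is recoverable for every $\eps>0$.
\end{rema}

\subsection{Depth required for a decision}
Let $e_d(s)$ be the Bayes error probability of deciding from $\bm x_d$ whether $T$ is infinite.

\begin{coro}\label{depth}
There are $c,C>0$ such that, as $\eps\downarrow0$, the error $e_d(s_c+\eps)$ stays bounded away from zero if $d\le c\eps^{-\beta}$, and tends to zero if $d\ge C\eps^{-\beta}$.
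\end{coro}

\section{Discussion}\label{s5}
First, the results apply to every estimator, because the posterior of \cite{N} is exact. They also show that there is no computational gap in this model. Whenever recovery is possible, the linear-time recursion (\ref{rec}) achieves it.

Second, data of moderate size say little about the threshold. By Corollary~\ref{depth}, the number of observations needed at distance $\eps$ is $\exp(\Theta(\eps^{-\beta}))$. Equivalently, a reliable decision from $n$ observations requires a margin above $s_c$ of order $(\log n)^{-2}$ in one regime and $(\log n)^{-4/3}$ in the other.

Third, the two regimes resemble the two parts of the detection boundary for sparse Gaussian mixtures \cite{I,DJ}. There, too, the second moment gives the boundary for denser signals and fails for sparser ones. On a tree, this failure also changes the critical exponent.

\section{Future work}\label{s6}
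When $s_c>s_2$, we characterize the threshold by (\ref{crit}) but have no closed form for it. We have not determined the leading constant in Theorem~\ref{onset} for $\theta_c\le2$, or shown that a single value of $\alpha$ separates the two regimes. Non-Gaussian observations and node-dependent branching probabilities also remain to be studied.

\section{Conclusion}\label{s7}
We analyzed the exact posterior on full rooted trees when every node is observed once in Gaussian noise. It recovers the skeleton precisely above a threshold. At every positive threshold, recovery begins with an essential singularity whose exponent is $1/2$ or $3/4$, and both exponents occur.

\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{location}}
If $\theta_c\ge2$, then $M(2)$ is a finite fixed point of (\ref{v}), so $s_c=s_2$. Conversely, if $s_c=s_2$, then $M(2)=v_*$, $m(2)=1$, and $\theta_c\ge2$. This proves 2). In every case, $m(\theta_c\wedge2)=1$.

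If $s\le s_c$, then $Z_n^{[s]}\cx Z$, so (\ref{crit}) holds with $t=\theta_c\wedge2$. Conversely, suppose that (\ref{crit}) holds. The sets of admissible $t$ are compact and decrease in $n$, so they have a common point. It exceeds $1$ because $k\alpha>1$. Then $Z_n^{[s]}$ is bounded in $L^t$, and $s\le s_c$. This proves 1).

Next we show that
\begin{equation}\label{above}
m(t)>1\qquad\text{for }1\le t<\theta_c\wedge2 .
\end{equation}
By strict convexity, it suffices to exclude $m(t)<1$. In that case, (\ref{alg}) provides $M'>M(t)$ and $\eps>0$ such that $B(t)+e^\eps A(t)M'^k\le M'$. Let $\hat Z_n$ be the $n$th iterate of $\Phi_{s_c+\eps}$ started from $Z$. Then
\begin{equation}\label{hat}
Z\cx\hat Z_n,\qquad Z_n^{[s_c+\eps]}\cx\hat Z_n .
\end{equation}
The function $b_t$ is concave for $1\le t\le2$, so $\E\hat Z_{n+1}^t\le B(t)+e^\eps A(t)(\E\hat Z_n^t)^k$. Thus $\E\hat Z_n^t\le M'$ for all $n$. This makes $D_n(s_c+\eps)$ bounded, a contradiction.

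To prove 3), suppose $s_c=s_2$. H\"older's inequality gives $M(t)\le M(2)^{t-1}$ on $[1,2]$. Using $m(1)=k\alpha$ and $m(2)=1$, we obtain
\[
\ln m(t)\le(2-t)\big(\ln(k\alpha)-s_2(t-1)/2\big).
\]
If $s_2>2\ln(k\alpha)$, this contradicts (\ref{above}) for $t$ near $2$. As $\alpha\downarrow1/k$, the number $s_2$ has a positive limit, so this condition eventually holds.

For 4), we use the following observation.

\begin{lemm}\label{larger}
Let $Z'\cx Z''$ be fixed points of $\Phi_{s'}$ and $\Phi_{s''}$, where $0<s'\le s''$. If the function $m$ of $Z'$ exceeds $1$ on $[1,2)$, then $\E Z''^2<\infty$.
\end{lemm}
\textit{Proof:} Otherwise the tail index of $Z''$ lies in $(1,2)$. At this index, the function $m$ of $Z''$ equals $1$ and is at least that of $Z'$. \done

At $s=s_2$, we have
\[
\E Z_{n+1}^3\le a^3+3a^2\alpha+3a\alpha^2e^{s_2}v_*^k+\alpha^3e^{3s_2}(\E Z_n^3)^k .
\]
As $\alpha\uparrow k^{-1/2}$, we have $s_2\to0$ and $v_*\to1$. The map on the right tends to $x\mapsto1-k^{-3/2}+k^{-3/2}x^k$, which fixes $1$ with slope $k^{-1/2}<1$. Hence, for $\alpha$ close to $k^{-1/2}$, there is $x_0>1$ at which the map is less than $x_0$ and has slope less than $1$. The fixed point $Z_\infty^{[s_2]}$ then has $M(3)\le x_0$ and $m(3)<1=m(2)$. By convexity, its function $m$ exceeds $1$ on $[1,2)$. Lemma~\ref{larger} gives $\E Z^2<\infty$. Thus $s_c=s_2$ and $\theta_c\ge3$. \done

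\subsection{Proof of Theorem~\ref{tail}}
Put $G(x)=(x/k)(1-x/k)^{k-1}$. Equation (\ref{alg}) gives $B=M(1-m/k)$, and therefore
\[
A(t)B(t)^{k-1}=G(m(t)).
\]
The left side is holomorphic near $\theta_c$. The function $G$ has a nondegenerate maximum at $1$. Thus $G(1)-G(x)=w(x)^2$ near $1$, where $w$ is holomorphic, $w(1)=0$, and $w'(1)>0$. By (\ref{above}),
\[
w\big(m(\theta_c-\sigma)\big)=\sigma^{r/2}h(\sigma)
\]
for small $\sigma>0$, where $r\ge1$ is an integer and $h$ is holomorphic with $h(0)>0$.

On $[1,\theta_c]$, the function $m$ is convex and decreasing, and $m''(t)=k\E[Y^t\ln^2Y]\ge c$. Hence $c\sigma^2\le m(\theta_c-\sigma)-1\le C\sigma$, which forces $r\in\{2,3,4\}$. If $r$ were even, then $m$, and with it $M=(m/(kA))^{1/(k-1)}$, would continue holomorphically through $\theta_c$. By Lemma~\ref{fixed}, we must have $r=3$. This is (\ref{32}).

Under $\mu$, the variable $\ln Y$ is distributed as the sum of a normal variable and an independent $\Xi\ge0$, which is the tilted version of $\sum_i\ln(Z^{(i)}/a)$. Let $-m_1$ be the mean of the normal variable. Since $\int x^{-\sigma}\mu(dx)=m(\theta_c-\sigma)$,
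\[
\E e^{-\sigma\Xi}=1-m_1\sigma+(c+o(1))\sigma^{3/2}.
\]
For a nonnegative variable, this expansion implies $\E\Xi=m_1$ and $\PP(\Xi>u)\sim cu^{-3/2}/(2\sqrt\pi)$ \cite[Theorem 8.1.6]{BGT}. Adding the normal variable does not change this tail. \done

\subsection{Proof of Theorem~\ref{onset}: reduction}
Let $s=s_c+\eps$. By Lemma~\ref{div} and convexity, for every $\delta>0$,
\[
\frac{cF(s)}{\eps}\le\liminf_d r_d(s)\le\limsup_d r_d(s)\le\frac{CF(s+\delta\eps)}{\delta\eps}.
\]
It therefore suffices to treat $F$. By (\ref{DF}), there is $C_0$ such that, for $\eps\le1$ and all $n$,
\begin{equation}\label{reduce}
(D_n-C_0)(k\alpha)^{-n}\le F(s)\le(D_n+C_0)(k\alpha)^{-n}.
\end{equation}
We must find the depth at which $D_n$ ceases to be bounded.

\subsection{Upper bound for $\theta_c\ge2$ and lower bound for $\theta_c>2$}
Here $s_c=s_2$. Fix a small $\delta>0$, and let $N$ be the first $n$ with $v_n\ge v_*+\delta$. Since the critical map is tangent at $v_*$, we have $v_N\le v_*+2\delta$ for small $\eps$. With $v_n=v_*(1+u_n)$, recursion (\ref{v}) becomes
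\[
u_{n+1}-u_n=\frac{e^\eps(1+u_n)^k-1-ku_n}{k}=\big(1+O(|u_n|+\eps)\big)\Big(\frac\eps k+\frac{k-1}2u_n^2\Big).
\]
For fixed $\delta'>0$, boundedly many of the first $N$ steps are spent outside $|u|\le\delta'$. Inside, the last factor changes by a ratio $1+O(\delta')$ over one step. Letting $\eps\to0$ and then $\delta'\to0$, we obtain
\[
N\sim\int_{-\infty}^\infty\frac{du}{\eps/k+(k-1)u^2/2}=\pi\sqrt{\frac{2k}{(k-1)\eps}} .
\]
Since $D_N\le\ln v_N$, (\ref{reduce}) gives $F(s)\le C(k\alpha)^{-N}$.

Now let $\theta_c>2$ and fix $2<t<\theta_c\wedge3$. As $m(2)=m(\theta_c)=1$, we have $m(t)<1$. We may thus choose $M'>M(t)$, and then $\delta$, such that
\[
B(t)+9\delta+e^{3\delta}A(t)M'^k\le M'.
\]
Let $v_n^c\uparrow v_*$ be the second moments at $s_c$. For small $\eps$, we have $v_n-v_n^c\le3\delta$ for all $n\le N$. Indeed, this is clear once $v_n^c\ge v_*-\delta$, and it follows by continuity for the finitely many earlier $n$. Since $0\le b_t''\le6$, the convex order gives, for $n\le N$,
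\[
\E b_t(Z_n^{[s]}-a)\le\E b_t(Z_n^{[s_c]}-a)+3(v_n-v_n^c)\le B(t)+9\delta .
\]
By induction, $\E[(Z_N^{[s]})^t]\le M'$.

We claim that $D_{N+j}(s)\ge C_0+1$ for some fixed $j$ and all small $\eps$. Otherwise, there is a sequence $\eps\to0$ along which $\limsup D_{N+j}\le C_0+1$ for every $j$. Along a subsequence, $Z_N^{[s]}$ converges in law to some $Z'$. The bound on the $t$th moment gives $\E Z'=1$ and $\E Z'^2\ge v_*+\delta$. Also, $Z_{N+j}^{[s]}$ converges to $\Phi_{s_c}^jZ'$, and
\[
Z\cx Z'\cx\Phi_{s_c}Z'\cx\Phi_{s_c}^2Z'\cx\cdots .
\]
By Fatou's lemma, the expectation of $z\ln z$ is bounded along this sequence. It therefore converges to a fixed point $Z''$ of $\Phi_{s_c}$ with $Z'\cx Z''$. By (\ref{above}) and Lemma~\ref{larger}, $\E Z''^2$ is finite. It must then equal $v_*$, a contradiction.

Thus $F(s)\ge c(k\alpha)^{-N}$, which completes the case $\theta_c>2$. In the remaining parts, $\theta=\theta_c\le2$.

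\subsection{A calculus for the convex order}
For $X\cx X'$, define a positive measure on $(0,\infty)$ by
\[
\nu_{X,X'}(dz)=z^{-2}\big(\E(X'-z)^+-\E(X-z)^+\big)\,dz .
\]
These measures add along chains in the convex order, and they vanish below any common lower bound of $X$ and $X'$. Put
\[
\Delta f(z)=z^2f''(z),\qquad \tilde\chi(y)=\Big(\frac y{a+y}\Big)^2\chi(a+y),\qquad \langle\nu,\chi\rangle=\int\chi\,d\nu .
\]
Let $f$ be a convex or concave $C^2$ function with finite expectations, let $\chi\ge0$, and let $U$ be an independent positive integrable variable. Then
\begin{align}
\E f(X')-\E f(X)&=\langle\nu_{X,X'},\Delta f\rangle,\label{R1}\\
\langle\nu_{UX,UX'},\chi\rangle&=\langle\nu_{X,X'},\E\chi(U\,\cdot)\rangle,\label{R2}\\
\langle\nu_{a+X,a+X'},\chi\rangle&=\langle\nu_{X,X'},\tilde\chi\rangle,\label{R3}\\
\langle\nu_{X,W_\eps X},\chi\rangle&=\tfrac12\int_0^\eps\E\chi(W_rX)\,dr.\label{R4}
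\end{align}
The first identity is Taylor's formula, and the next two are changes of variables. The last holds because $\partial_r\E(W_rX-z)^+$ equals $z^2/2$ times the density of $W_rX$ at $z$.

Define
\[
J_t(y)=y^t\Big(1-\Big(\frac y{a+y}\Big)^{2-t}\Big),\qquad\text{so that}\qquad\Delta b_t=-t(t-1)J_t .
\]

\begin{lemm}\label{Jlem}
If $\theta<2$, there is $\kappa\ge1+\ln(1/a)$ such that, for $0\le\sigma\le1$, $s\le s_c+1$, and $w\ge a^k$,
\[
\E J_{\theta-\sigma}(\alpha W_sw)\le e^{\kappa\sigma}\,\E J_\theta(\alpha W_sw).
\]
\end{lemm}
\textit{Proof:} Let $\gamma=2-\theta$. Bernoulli's inequality gives $J_{\theta-\sigma}(y)\le(1+\sigma/\gamma)y^{-\sigma}J_\theta(y)$. The function $J_\theta$ is increasing, because $\theta>1$ and $u\mapsto(1-(1+u)^{-\gamma})/u$ is decreasing. Hence $W_s^{-\sigma}$ and $J_\theta(\alpha W_sw)$ are negatively correlated. As $\E W_s^{-\sigma}\le e^{s\sigma}$, we may take $\kappa=1/\gamma-\ln(\alpha a^k)+s_c+1$. \done

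\subsection{Upper bound for $\theta_c<2$}
We compare the moments of two nearby orders, $\theta$ and $\theta'=\theta-\sigma$. Here $\sigma=K\sqrt\eps$, where the constant $K\ge1$ is chosen below and $\eps$ is then taken small. Put $q=m(\theta')-1$, which is of order $\sigma^{3/2}$ by Theorem~\ref{tail}. That theorem also gives $\E[Z^\theta|\ln Z|]<\infty$, so $M$ is Lipschitz on $[1,\theta]$.

Take $\hat Z_n$ as in (\ref{hat}) and put $u_n(t)=\E\hat Z_n^t-M(t)\ge0$. Let $w$ and $\hat w_n$ be products of $k$ copies of $Z$ and $\hat Z_n$, respectively. For $t\in\{\theta,\theta'\}$,
\begin{equation}\label{u}
u_{n+1}(t)=P_t(u_n(t))+S(t)-R_n(t),
\end{equation}
where
\begin{align*}
P_t(u)&=A_s(t)\big((M(t)+u)^k-M(t)^k\big),\\
S(t)&=\E(a+W_\eps y)^t-\E(a+y)^t=\frac{t(t-1)}2\int_0^\eps\E\big[(W_ry)^2(a+W_ry)^{t-2}\big]dr,\\
R_n(t)&=\E b_t(\alpha W_sw)-\E b_t(\alpha W_s\hat w_n)=t(t-1)\big\langle\nu_{w,\hat w_n},\E J_t(\alpha W_s\,\cdot)\big\rangle .
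\end{align*}
Define
\[
U_n=u_n(\theta),\qquad U_n'=e^{-\kappa\sigma}u_n(\theta'),\qquad H_n=U_n-U_n' .
\]
By (\ref{R1}), $u_n(t)=t(t-1)\langle\nu_{Z,\hat Z_n},z^t\rangle$, and this measure is supported on $[a,\infty)$. Hence $U_n'\le e^{-\sigma}U_n$, and
\begin{equation}\label{HU}
H_n\ge\sigma U_n/2 .
\end{equation}

We subtract $e^{-\kappa\sigma}$ times (\ref{u}) at $\theta'$ from (\ref{u}) at $\theta$. By Lemma~\ref{Jlem}, the terms $R_n$ contribute at most zero. Since $|S|+|S'|\le C\eps$ on $[1,\theta]$, the terms $S$ contribute at most $C\eps\sigma$. The polynomial terms contribute $\sum_{i=1}^k(c_iU_n^i-c_i'U_n'^i)$, with bounded coefficients satisfying $|c_i-c_i'|\le C\sigma$. Moreover, since $\eps\le\sigma^2=o(q)$,
\[
c_1=e^{\eps\theta(\theta-1)/2}\le1+q/2,\qquad c_1'=e^{\eps\theta'(\theta'-1)/2}(1+q)\ge c_1+q/2 .
\]
If $U_n\le1$, the terms with $i\ge2$ sum to at most $C(U_nH_n+\sigma U_n^2)\le CU_nH_n$. Therefore, with $C_1$ independent of $K$,
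\[
H_{n+1}\le(1+q)H_n-\Big(\frac q2-C_1H_n\Big)U_n+C_1\eps\sigma .
\]

Suppose $H_n\le q/(2C_1)$. Then $U_n\le1$ by (\ref{HU}), and so $H_{n+1}\le(1+q)H_n+C_1\eps\sigma$. Choose $K$ so large that $4C_1^2\eps\sigma\le q^2$, which is possible because $\eps\sigma=\sigma^3/K^2$. Since $H_0=0$, induction gives
\[
H_n\le 2C_1\eps\sigma/q\le q/(2C_1)\qquad\text{for all }n\le1/q .
\]
For these $n$, (\ref{hat}) yields $\E[(Z_n^{[s]})^\theta]\le M(\theta)+1$, so $D_n\le C$. As $1/q\ge c\eps^{-3/4}$, (\ref{reduce}) gives $F(s)\le\exp(-c\eps^{-3/4})$.

\subsection{Lower bound for $\theta_c\le2$}
The extra signal first creates an excess of very large likelihood ratios. We then show that the product in (\ref{rec}) carries this excess to successively smaller scales, until it is visible in $D_n$.

\subsubsection{A recursive inequality}
Let $\bar Z=Z_{n_0}^{[s_c]}$, where $n_0$ is chosen at the end. For $n\ge n_0$, put $\nu_n=\nu_{\bar Z,Z_n^{[s]}}$. These measures increase in $n$. Let $\bar Y$ and $Y'$ be $\alpha W_{s_c}$ times a product of $k-1$ and $k-2$ copies of $\bar Z$, respectively.

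Let $\mathcal C$ be the class of convex $C^2$ functions $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ and bounded $\chi',\chi''$. For such a function, $\chi(z)/z$ is nondecreasing. Put $z=a+y$ and $\omega=(1-a/z)^2$. Then $2\omega'\chi'+\omega''\chi\ge(2\omega'/z+\omega'')\chi=2a^2\chi/z^4\ge0$, and hence
\begin{equation}\label{cone}
\Delta\tilde\chi(y)\ge\Big(\frac y{a+y}\Big)^4\Delta\chi(a+y)\ge0 .
\end{equation}
It follows that $\mathcal C$ is preserved by the operator $\Lambda\chi(z)=k\E\tilde\chi(\bar Yz)$. Define also
\[
\mathcal Q_n(\chi)=\iint\E\big[(\Delta\tilde\chi)(zz'Y')\big]\,\nu_n(dz)\,\nu_n(dz').
\]
For every fixed $z_*\ge1$, we claim that
\begin{equation}\label{one}
\langle\nu_{n+1},\chi\rangle\ge\langle\nu_n,\Lambda\chi\rangle+\mathcal Q_n(\chi)+c\eps\chi(z_*)\qquad(\chi\in\mathcal C).
\end{equation}

Let $y_i$ be $\alpha W_{s_c}$ times $i$ copies of $Z_n^{[s]}$ and $k-i$ copies of $\bar Z$. Then
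\[
\bar Z\cx a+y_0\cx\cdots\cx a+y_k\cx a+W_\eps y_k\overset d=Z_{n+1}^{[s]}.
\]
By (\ref{R2}) and (\ref{R3}), the step from $y_{i-1}$ to $y_i$ contributes $\int\E\tilde\chi(zY_i)\,\nu_n(dz)$, where $Y_i$ is the product of the unchanged factors. We have $\bar Y\cx Y_i$, and $\tilde\chi$ is convex. Replacing each $Y_i$ by $\bar Y$ gives the first term of (\ref{one}). By (\ref{R1}), the loss in this replacement for $i=2$ is exactly $\mathcal Q_n(\chi)$. By (\ref{R4}) and Jensen's inequality, the last step contributes at least $(\eps/2)\E\tilde\chi(y_k)$. This is at least $c\eps\chi(z_*)$, because $y_k\ge\alpha a^kW_{s_c}$. This proves (\ref{one}).

Iterating, and using that $\nu_n$ increases, we obtain
\begin{equation}\label{many}
\langle\nu_{n+t},\chi\rangle\ge\langle\nu_n,\Lambda^t\chi\rangle+\sum_{j<t}\big(\mathcal Q_n(\Lambda^j\chi)+c\eps\Lambda^j\chi(z_*)\big).
\end{equation}

\subsubsection{Comparison with the critical law}
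Let $\bar\mu(dx)=kx^\theta\PP(\bar Y\in dx)$. We show that
\begin{equation}\label{TV}
\|\mu-\bar\mu\|_{\rm TV}\le C/n_0 .
\end{equation}
Put $\delta_n=1-\E[(Z_n^{[s_c]})^\theta]/M(\theta)\in[0,1]$. Concavity of $b_\theta$ and $m(\theta)=1$ give
\[
\delta_{n+1}\le\frac{1-(1-\delta_n)^k}{k}\le\delta_n-\frac{\delta_n^2}k ,
\]
so $\delta_n\le k/n$. For measurable $f$ with $|f|\le1$, let $f_1(w)=\E[(\alpha W_{s_c}w)^\theta f(\alpha W_{s_c}w)]$. This is $A(\theta)w^\theta$ times a Gaussian convolution of a bounded function, evaluated at $\ln w$. Hence $|f_1''(w)|\le Cw^{\theta-2}$, and both functions $C'w^\theta\pm f_1(w)$ are convex. Applying the convex order to the products of $k-1$ copies of $\bar Z$ and of $Z$ gives $|\int f\,d\mu-\int f\,d\bar\mu|\le C\delta_{n_0}$. This proves (\ref{TV}).

\subsubsection{Transport within one scale}
Fix a continuous $\varphi$ with $I_{[5/4,7/4]}\le\varphi\le I_{[1,2]}$. Define $\chi_L\in\mathcal C$ by
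\[
\chi_L(0)=\chi_L'(0)=0,\qquad \Delta\chi_L(z)=z^\theta\varphi(L^{-1}\ln z).
\]
In the next three lemmas, a statement holds \emph{at admissible scales} if there are constants $L_0,A_0$ such that it holds whenever $L\ge L_0$ and $n_0\ge A_0L^{3/2}$.

\begin{lemm}\label{transport}
For each $R\ge2$, there is $c>0$ such that the following holds at admissible scales. If $L^{3/2}\le j\le RL^{3/2}$ and $2L\le\ln z\le RL$, then
\[
\Delta\Lambda^j\chi_L(z)\ge cz^\theta,\qquad\Lambda^j\chi_L(z)\ge cz^\theta .
\]
\end{lemm}
\textit{Proof:} We prove the first bound for $7L/4\le\ln z\le RL$. The second follows by integrating twice over $[z/2,z]$.

Let $f_j(z)=z^{-\theta}\Delta\Lambda^j\chi_L(z)$. By (\ref{cone}),
\[
f_{j+1}(z)\ge\int\Big(\frac{xz}{a+xz}\Big)^4f_j(a+xz)\,\bar\mu(dx).
\]
Let $X_1,X_2,\dots$ be independent with law $\mu$, and put $z_0=z$ and $z_i=a+X_iz_{i-1}$. Iteration and (\ref{TV}) give
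\[
f_j(z)\ge\E\Big[\varphi(L^{-1}\ln z_j)\prod_{i=1}^j(1-a/z_i)^4\Big]-\frac{Cj}{n_0}.
\]
Put $S_i=\ln(zX_1\cdots X_i)$. Consider the event that $S_i>L$ for all $i\le j$ and $|S_j-3L/2|<L/5$. On it, $0\le\ln z_i-S_i\le ie^{-L}$, so the integrand is at least $1/2$ for large $L$. It remains to bound the probability of this event from below and to take $A_0$ large.

By Theorem~\ref{tail} and the functional stable limit theorem \cite{Sk}, the process $(S_{\lfloor tL^{3/2}\rfloor}-S_0)/L$ converges in the Skorokhod topology to a centered $3/2$-stable process without negative jumps. Started at $x\in[7/4,R]$, this process first passes below $3/2$ continuously, at a time with positive density on $(0,\infty)$ \cite[Chapter VII]{Be}. For any $t\in[1,R]$, it therefore has positive probability of doing so just before $t$ and then staying within $1/5$ of $3/2$ until $t$. Along any sequence with $(L^{-1}\ln z,jL^{-3/2})\to(x,t)$, the portmanteau theorem gives a positive lower limit for our probability. Compactness makes the bound uniform. \done

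\subsubsection{Creation of the excess}
Put $\eta=1$ if $\theta<2$, and $\eta=0$ if $\theta=2$.

\begin{lemm}\label{seed}
There are $c,C>0$ such that, at admissible scales,
\[
\langle\nu_n,\chi_L\rangle\ge c\eps L^{3/2-\eta}\qquad\text{for }n\ge n_0+CL^{3/2}.
\]
\end{lemm}
\textit{Proof:} Run the chain $z_i=a+X_iz_{i-1}$ on $[a,\infty)$, and let it survive step $i$ with probability $(1-a/z_i)^{2-\theta}$. Functions are set to zero after it is killed. Its kernel is
\[
Qf(z)=kz^{-\theta}\E\big[(Yz)^2(a+Yz)^{\theta-2}f(a+Yz)\big].
\]
With $\bar Y$ in place of $Y$, this is the operator $f\mapsto z^{-\theta}\Lambda(z^\theta f)$. Start the chain at a constant $z_*$. Let $\zeta$ be the first time at which it is killed or $\ln z_i\ge2L$. Let $p$ be the probability that it is alive at $\zeta$, and put $\ell(z)=\ln(z/a)\ge0$.

By Theorem~\ref{tail}, from every state the next step is survived and ends above $e^{2L}$ with probability at least $cL^{-3/2}$. Hence $\E\zeta\le CpL^{3/2}$. We claim that, for a suitable $z_*$,
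\begin{equation}\label{exit}
\E\zeta\le CL^{3/2-\eta},\qquad\E\ell(z_\zeta)\ge L^{1-\eta}.
\end{equation}
For $\theta=2$, there is no killing, and both bounds are immediate.

Let $\theta<2$. For $0\le\sigma\le1$,
\[
Q(z^{-\sigma})=m(\theta-\sigma)z^{-\sigma}-kz^{-\theta}\E J_{\theta-\sigma}(Yz).
\]
By Lemma~\ref{Jlem}, the function $V_\sigma(z)=1-e^{-\kappa\sigma}z^{-\sigma}\in[0,1]$ therefore satisfies
\begin{equation}\label{super}
QV_\sigma\le V_\sigma-\big(m(\theta-\sigma)-1\big)e^{-\kappa\sigma}z^{-\sigma}.
\end{equation}
Here $m(\theta-\sigma)>1$ for $\sigma>0$, since $\ln Y$ is centered under $\mu$. Divide by $\sigma$ and let $\sigma\downarrow0$. Fatou's lemma shows that the positive function $\kappa+\ln z$ is superharmonic. Optional stopping gives $p\le C/L$, and hence the first bound in (\ref{exit}).

Taking $\sigma=1/2$ in (\ref{super}) gives $\E\sum_iz_i^{-1/2}\le C$, uniformly in the starting point. For every real $u$,
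\[
(1+e^{-u})^{\theta-2}\ln(1+e^u)\ge u-u^+e^{-u}\ge u-e^{-u/2}.
\]
Substitute $u=\ln(xz/a)$ and integrate against $\mu(dx)$. This gives $Q\ell\ge\ell-Cz^{-1/2}$. We stop at $\zeta\wedge i$ and let $i\to\infty$, using that $\ell\le3L$ before $\zeta$. The result is $\E\ell(z_\zeta)\ge\ell(z_*)-C$, with $C$ independent of $z_*$. Fixing $z_*$ large proves (\ref{exit}).

For $R\ge6$, the tail of $\mu$ and (\ref{exit}) give
\[
\E[\ell(z_\zeta);\ln z_\zeta>RL]\le\E\zeta\int_{\ln x>(R-3)L}2\ln x\,\mu(dx)\le CR^{-1/2}L^{1-\eta}.
\]
Fix $R$ so that this is at most $L^{1-\eta}/2$. By (\ref{exit}), the chain is alive at $\zeta$ with $2L\le\ln z_\zeta\le RL$ with probability at least $c_2L^{-\eta}$, for some $c_2>0$.

We remove two events. By Markov's inequality, $\zeta>R'L^{3/2}$ has probability at most $CL^{-\eta}/R'$. Next, mark a step with factor $x$ as bad with probability $1-\frac{d(\mu\wedge\bar\mu)}{d\mu}(x)$. By (\ref{TV}), a bad step occurs by time $\zeta$ with probability at most $C\E\zeta/n_0\le CL^{-\eta}/A_0$. For large $R'$ and $A_0$, an event $\mathcal E$ of probability at least $c_2L^{-\eta}/2$ remains.

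The kernel of the steps that are not bad is dominated by that of $z^{-\theta}\Lambda(z^\theta\,\cdot)$. Thus, for $2R'L^{3/2}\le j\le3R'L^{3/2}$, Lemma~\ref{transport} gives
\[
z_*^{-\theta}\Lambda^j\chi_L(z_*)\ge\E\big[z_\zeta^{-\theta}\Lambda^{j-\zeta}\chi_L(z_\zeta);\mathcal E\big]\ge cL^{-\eta}.
\]
Summing over these $j$ in (\ref{many}) proves the lemma. \done

\subsubsection{Passage to a smaller scale}
\begin{lemm}\label{halve}
There is $K_0$ such that, at admissible scales, for all $K\ge K_0$ and $n\ge n_0$,
\[
\langle\nu_n,\chi_{2L}\rangle\ge K(2L)^{-3/2}\quad\Longrightarrow\quad\langle\nu_{n+t},\chi_L\rangle\ge KL^{-3/2},\qquad t=\lceil3L^{3/2}\rceil .
\]
The constants $L_0,A_0$ do not depend on $K$.
\end{lemm}
\textit{Proof:} Put $h=K(2L)^{-3/2}$. It suffices to obtain the lower bound $3h$. We use Lemma~\ref{transport} with $R=14$. The function $\chi_{2L}$ vanishes for $\ln z\le2L$, and it is at most $C\min\{z^\theta,ze^{4(\theta-1)L}\}$. Hence at least one of the following holds:
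\[
\text{(a)}\ \int_{2L\le\ln z\le6L}z^\theta\,d\nu_n\ge ch,\qquad\text{(b)}\ \int_{\ln z>6L}z\,d\nu_n\ge che^{-4(\theta-1)L}.
\]

Consider (a). Since $\E Y'=\alpha$ and $Y'\ge\alpha a^{k-2}W_{s_c}$, the variable $Y'$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. On this event, $\ln(zz'Y')\in[3L,13L]$ whenever $\ln z,\ln z'\in[2L,6L]$. By (\ref{cone}) and Lemma~\ref{transport}, $\mathcal Q_n(\Lambda^j\chi_L)\ge ch^2$ for $L^{3/2}\le j<t$. The sum in (\ref{many}) is then at least $cL^{3/2}h^2\ge c'Kh$. This exceeds $3h$ if $K_0$ is large.

Consider (b). The ratio $\Lambda^t\chi_L(z)/z$ is nondecreasing, and it is at least $ce^{6(\theta-1)L}$ at $z=e^{6L}$. The first term of (\ref{many}) is then at least $che^{2(\theta-1)L}$. This exceeds $3h$ if $L_0$ is large, because $\theta>1$. \done

\subsubsection{Completion of the proof}
Fix $L_0,A_0$ valid for Lemmas~\ref{seed} and \ref{halve}, and let $K\ge K_0$ be a constant. Choose $L$ by $c\eps L^{3-\eta}=K$, with $c$ from Lemma~\ref{seed}, and put $n_0=\lceil A_0L^{3/2}\rceil$. For small $\eps$, we have $L\ge L_0$, and all scales in $[L_0,L]$ are admissible.

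Lemma~\ref{seed} gives $\langle\nu_n,\chi_L\rangle\ge KL^{-3/2}$ for some $n\le CL^{3/2}$. Apply Lemma~\ref{halve} repeatedly until the scale $L'$ lies in $[L_0,2L_0)$. The additional depths form a geometric sum, so we still have $n\le CL^{3/2}$. Now $\chi_{L'}(z)\le Cz$, and $\Delta(z\ln z)=z$. By (\ref{R1}),
\[
D_n(s)\ge\langle\nu_n,z\rangle\ge c\langle\nu_n,\chi_{L'}\rangle\ge c'K,
\]
with $c'$ independent of $K$. Fix $K$ so that $c'K\ge C_0+1$. Then (\ref{reduce}) gives
\[
F(s)\ge\exp(-CL^{3/2})\ge\exp\big(-C'\eps^{-3/(6-2\eta)}\big).
\]
The exponent is $3/4$ for $\theta_c<2$ and $1/2$ for $\theta_c=2$. Together with the upper bounds and Theorem~\ref{location}, this proves Theorem~\ref{onset}. \done

\subsection{Proof of Corollary~\ref{depth}}
For $d\le c\eps^{-\beta}$ with $c$ small, Theorem~\ref{onset} and (\ref{DF}) give $\E_1\ln Z_d=D_d\le C$. Since $Z_d\ge a$, there are constants $K\ge1$ and $c_3>0$ with $\PP_1(T\text{ infinite},Z_d\le K)\ge c_3$. Suppose that a test declares $T$ infinite on the event $\mathcal E$. The tree consisting of the root alone contributes the error
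\[
a\PP(\mathcal E)\ge\frac aK\,\PP_1(\mathcal E,\,T\text{ infinite},\,Z_d\le K).
\]
Adding $\PP_1(\mathcal E^c,T\text{ infinite})$ gives $e_d\ge ac_3/K$.

For the converse, choose $n=\lceil C\eps^{-\beta}\rceil$ so that $D_n\to\infty$. Let $j=C'n$, where the integer $C'$ satisfies $(k\alpha)^{C'/2}>k^2$. Let $V_i$ be the number of nodes of $T$ at depth $i$. Since the number of children is bounded, $V_i/(k\alpha)^i$ has a positive finite limit almost surely when $T$ is infinite \cite[Chapter I]{AN}. Up to an event of vanishing probability, an infinite $T$ thus satisfies $V_j\ge(k\alpha)^{j/2}$ and $\sum_{i<j}V_i\le CV_j$.

Condition on such a truncation of $T$ at depth $j$. Keeping only the corresponding term in (\ref{rec}), we obtain
\[
\ln Z_{n+j}\ge-CV_j+\sum_{v\in\mathcal I_T,\,|v|<j}(\sqrt s x_v-s/2)+\sum_{v\in T,\,|v|=j}\ln Z_n(v).
\]
The first sum has positive mean and variance at most $CV_j$. The second has $V_j$ independent terms with mean $D_n$. Their second moments are at most $Ck^{2n}$, because $|\ln Z_n|\le\sum_{|v|<n}|\sqrt s x_v-s/2|$. By Chebyshev's inequality, $Z_{n+j}\to\infty$ in probability on the event that $T$ is infinite.

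Given any fixed finite tree, the data have a density with respect to $\PP$ whose second moment is bounded as $\eps\to0$. Since $\PP(Z_{n+j}>K)\le1/K$, the variables $Z_{n+j}$ are tight on the event that $T$ is finite. Comparing $Z_{n+j}$ with a slowly increasing level therefore gives an error tending to zero. Finally, $e_d$ is nonincreasing in $d$. \done

\end{document}
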